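# Distributed Safe Consensus With One Informed Agent: Minimal Entropy, Order, and Preview for Time-Invariant Lipschitz Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers single-integrator agents with asymmetric actuator dynamics that must reach exact consensus inside a moving corridor known to only one of them. The graph is connected. The other agents run time-invariant, locally Lipschitz controllers that see only their own states and noise-free relative positions and velocities. The corridor is bounded and has width at least $\delta$. Its lower boundary rises at speed at most $a$, its upper boundary falls at speed at most $b$, and both speeds lie strictly within all actuator limits. We show that one design can serve all such corridors, from initial states with a prescribed safety margin, if and only if the preview available to the informed agent tends to infinity. In every such design, some corridors force chaotic steady-state dynamics on each uninformed agent. The infimum, over designs, of the worst-case steady-state topological entropy is exactly

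$$h^\star=\frac1\delta\Big[a\ln\Big(1+\frac ba\Big)+b\ln\Big(1+\frac ab\Big)\Big].$$

Static controllers never suffice, whereas one controller state per agent comes arbitrarily close to $h^\star$. The construction converges exponentially under full preview. Under a sufficiently long finite preview, it remains safe and leaves a disagreement that is exponentially small in the preview.

## I. Introduction

Coordinated vehicles often have to stay in a moving safe interval while respecting unequal limits on forward and backward motion. Sinha and Kumar [1] treat these two requirements together. They model the realized velocity as the state of an asymmetric actuator, and they synchronize the agents to a designer-selected trajectory inside a common corridor. Their controller class is locally Lipschitz, and neighbors exchange neither commands nor accelerations.

In that design, every agent is given the corridor and the trajectory. Indeed, the safe-consensus proof in [1] remains valid when the graph coupling gain is zero. It is therefore natural to ask what the network itself can contribute: *if only one agent knows the corridor, what must the others contain for safe and exact consensus to survive?* As the disagreement vanishes, so do the relative signals through which an uninformed agent learns about the corridor. Yet that agent must keep turning at the right moments forever.

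Existing methods avoid this difficulty in one of three ways. Exact tracking of an unknown leader can be obtained from discontinuous feedback [2] or from funnel couplings whose gains grow without bound [3]. Continuous approximations of discontinuous laws settle for a residual error [4]. Internal-model designs [5], [6], including recent constrained ones [7], assume a given finite-dimensional generator for the reference. No such generator is given here, and the corridors form an infinite-dimensional family.

The present paper uses the freedom to choose the trajectory within the corridor. We construct one smooth three-dimensional system that has an orbit inside every corridor of the class. The informed agent follows that orbit, and small variations in its speed announce all of its future turns. The other agents synchronize to it with fixed gains. We also prove that chaos cannot be avoided and determine how much is needed.

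Several ingredients come from earlier work. The passage to synchronous limit sets is the nonlinear internal model argument of [6]. Packing and covering Lipschitz functions by zigzags is due to Kolmogorov and Tikhomirov [8], and measuring a control task by an entropy is familiar from [9]. Encoding symbols in a chaotic orbit goes back to [10], and drive–response synchronization to [11]. The exchange of delay or anticipation for precision is known for given chaotic oscillators [12], [13]. Universal differential equations [14] approximate arbitrary signals, but they do not address synchronization or actuator limits. We know of no earlier result in which an output constraint forces a chaotic internal model.

For the corridor and controller classes described in the abstract, the contributions are as follows.

- For each $h<h^\star$, we exhibit a corridor in which safe consensus forces steady-state entropy greater than $h$ on every uninformed agent. This rules out static controllers and affine internal models (Theorem 1 and Corollary 1).
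- For each $h>h^\star$ and each initial safety margin, we construct controllers with one state that keep all agents safe in every corridor. When the preview tends to infinity, they achieve exact consensus with steady-state entropy below $h$ (Theorem 2).
- We show that no design works for all corridors unless the preview tends to infinity. For the constructed controllers, the worst-case residual under a long finite preview lies between two exponentials in the preview (Theorems 2 and 3).

## II. Problem Formulation

Write $|\cdot|$ for the Euclidean norm and $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. Let $\Lambda$ be a compact invariant set of a flow. A subset of $\Lambda$ is $(S,\epsilon)$-*separated* if the orbits of any two of its points are more than $\epsilon$ apart at some time in $[0,S]$. If $n(S,\epsilon)$ is the largest size of such a subset, the topological entropy is

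$$h_{\rm top}(\Lambda)=\lim_{\epsilon\to0}\limsup_{S\to\infty}S^{-1}\ln n(S,\epsilon).$$

By *chaos* we mean positive topological entropy.

There are $N\ge2$ agents with the dynamics of [1],

$$\dot x_i=u_i,\qquad \dot u_i=p_{1,i}\,\sigma_i(u_i)\,v_i-p_{2,i}u_i. \tag{1}$$

Here $v_i$ is the command, $p_{1,i},p_{2,i}>0$, and $u_i$ must stay in $\mathcal U_i=(\underline u_i,\overline u_i)\ni0$. For a positive integer $n_i$, the factor $\sigma_i(u)$ equals $1-(u/\overline u_i)^{2n_i}$ when $u\ge0$ and $1-(u/\underline u_i)^{2n_i}$ when $u<0$.

**Assumption 1.** The interaction graph is undirected and connected. Its neighbor sets are denoted by $\mathcal N_i$.

Fix $a,b,\delta>0$. A *corridor* is a family of intervals $\Omega(t)=(\underline\xi(t),\overline\xi(t))$, $t\ge0$. Its boundaries are $C^2$, are bounded together with their first two derivatives, and satisfy

$$\overline\xi-\underline\xi\ge\delta,\qquad \dot{\underline\xi}\le a,\qquad \dot{\overline\xi}\ge-b. \tag{2}$$

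Let $\mathcal W$ be the set of all corridors. These are the common cores of [1, Assumption 4], with the inward speeds made explicit. No bound other than (2) is uniform over $\mathcal W$.

**Assumption 2.** $a<\min_i\overline u_i$ and $b<\min_i|\underline u_i|$.

If either inequality is strictly reversed, some agent cannot follow a long ramp of width $\delta$, whatever it knows. Apart from the case of equality, Assumption 2 is therefore necessary.

Agent 1 is *informed*. Every other agent is *uninformed* and uses a controller

$$\dot\eta_i=\Phi_i(x_i,u_i,\eta_i,\mathbf r_i),\qquad v_i=\Psi_i(x_i,u_i,\eta_i,\mathbf r_i),\qquad \mathbf r_i=(x_j-x_i,\;u_j-u_i)_{j\in\mathcal N_i}. \tag{3}$$

Here $\eta_i\in\mathbb R^{q_i}$, and $\Phi_i,\Psi_i$ are locally Lipschitz on the open set where $u_i\in\mathcal U_i$. They depend neither on time nor on the corridor. This is the time-invariant part of the controller class of [1]. Agent 1 uses a controller of the same form, except that it may also depend on the corridor and, piecewise continuously, on time.

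**Definition 1.** Let $T:[0,\infty)\to[0,\infty)$ be such that $t+T(t)$ is nondecreasing. Agent 1 has *preview* $T$ if its controller at time $t$ depends on the corridor only through its restriction to $[0,t+T(t)]$. We also allow *full preview*, $T\equiv\infty$. Put $T_\infty=\liminf_{t\to\infty}T(t)$.

**Definition 2.** A solution is *safe* if it is complete, $x_i(t)\in\Omega(t)$ and $u_i(t)\in\mathcal U_i$ for all $i$ and $t$, and all $\eta_i$ and $v_i$ are bounded. It achieves *safe consensus* if, in addition, $x_i-x_j\to0$ for all $i,j$.

**Problem 1.** Given $\mu_0\in(0,\delta/2)$, find controllers that achieve safe consensus for every $\Omega\in\mathcal W$ and every initial state with

$$\underline\xi(0)+\mu_0\le x_i(0)\le\overline\xi(0)-\mu_0,\qquad u_i(0)\in\mathcal U_i,\qquad \eta_i(0)\in\mathbb R^{q_i}. \tag{4}$$

With $\zeta_i=(x_i,u_i,\eta_i)$, an uninformed agent obeys $\dot\zeta_i=f_i(\zeta_i,\mathbf r_i)$, where $f_i$ is locally Lipschitz. We call $\dot\zeta=f_i(\zeta,0)$ its *internal model*. Let $\Lambda_i$ be the $\omega$-limit set of $\zeta_i(\cdot)$. Lemma 1 below shows that, under safe consensus, $\Lambda_i$ is a compact invariant set of the internal model.

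**Definition 3.** The *steady-state entropy* of a design solving Problem 1 is the supremum of $h_{\rm top}(\Lambda_i)$ over corridors, initial states (4), and uninformed agents.

*Remark 1.* The information structure matters. If accelerations were exchanged, they could be fed forward along a spanning tree. The laws of [2], [3] also lie outside (3), being discontinuous or time-varying.

## III. Main Results

The critical entropy is

$$h^\star=\frac{a+b}{\delta}\,H\Big(\frac b{a+b}\Big)=\frac1\delta\Big[a\ln\Big(1+\frac ba\Big)+b\ln\Big(1+\frac ab\Big)\Big]. \tag{5}$$

We begin with the lower bound.

**Lemma 1.** *Consider a solution achieving safe consensus, and let $i$ be uninformed. Then $(\zeta_i,\mathbf r_i)$ stays in a compact subset of the domain of $f_i$, and $\mathbf r_i\to0$. If $t_k\to\infty$ and $\zeta_i(t_k)\to\zeta$, then $\zeta_i(t_k+\cdot)$ converges locally uniformly to the orbit of the internal model through $\zeta$. In particular, $\Lambda_i$ is compact and invariant.*

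*Proof.* The command $v_i$ is bounded and $\sigma_i$ vanishes at the ends of $\mathcal U_i$. Hence $\dot u_i$ points strictly inward near those ends, which gives the first claim. All $\dot u_j$ are bounded, so Barbalat's lemma turns $x_j-x_i\to0$ into $u_j-u_i\to0$. The translates $\zeta_i(t_k+\cdot)$ are bounded and equicontinuous, and each locally uniform limit solves $\dot\zeta=f_i(\zeta,0)$. Uniqueness of solutions identifies the limit. ∎

**Theorem 1.** *For every $h<h^\star$, there is a corridor $\Omega\in\mathcal W$ with the following property. For any controllers (3), any preview, and any solution achieving safe consensus in $\Omega$, every uninformed agent has $h_{\rm top}(\Lambda_i)>h$.*

*Proof.* Choose $a'\in(0,a]$ and $b'\in(0,b]$ with rational ratio, and $\tau>\delta/(a'+b')$, such that $H(\alpha)/\tau>h$, where $\alpha=b'/(a'+b')$. By Stirling's formula, there is an $n$ with $\alpha n$ an integer and

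$$B:=\binom n{\alpha n}>e^{hn\tau}.$$

A *word* is an arrangement of $\alpha n$ ramps of slope $a'$ and $(1-\alpha)n$ ramps of slope $-b'$, each of duration $\tau$. There are $B$ words, and each has zero net displacement.

Let $y$, with $y(0)=0$, be a concatenation of words in which every finite string of words occurs infinitely often. Then $y$ is bounded. Mollification gives a smooth $\tilde y$ with bounded derivatives, slopes in $[-b,a]$, and $|\tilde y-y|\le\rho$. Here $\rho$ is chosen so small that

$$\epsilon:=(a'+b')\tau-\delta-2\rho>0.$$

Take $\Omega=(\tilde y-\delta/2,\tilde y+\delta/2)$.

Fix a string of $k$ words. Apply Lemma 1 along a subsequence of the times at which this string begins. We obtain a point of $\Lambda_i$ whose position stays within $\delta/2+\rho$ of the string throughout $[0,kn\tau]$.

Two distinct strings differ by $(a'+b')\tau$ at the end of the first ramp on which they disagree. The corresponding $B^k$ points are therefore $(kn\tau,\epsilon/2)$-separated. Thus $h_{\rm top}(\Lambda_i)\ge(\ln B)/(n\tau)>h$. ∎

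**Corollary 1.** *There is a corridor in which safe consensus is impossible whenever some uninformed agent has a static controller ($q_i=0$) or an affine internal model.*

*Proof.* Take $h=0$ in Theorem 1. If $q_i=0$, the internal model is planar. After a cutoff away from $\Lambda_i$, its flow extends continuously to the sphere. Every continuous flow on a compact two-dimensional manifold has zero topological entropy [15], a contradiction.

If the model is $\dot\zeta=A\zeta+\zeta_0$, then $e^{At}$ is bounded on the span of the differences of points of $\Lambda_i$. The flow on $\Lambda_i$ is then equicontinuous, and its entropy is again zero. ∎

We next construct an internal model that matches this bound. It describes a particle moving at nearly constant speed through a periodic array of narrow gates. The speed carries a ternary code. Each gate reads one digit, transmits or reflects the particle accordingly, and shifts the code.

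Fix $h>h^\star$. Choose $c_+\in(a,\min_i\overline u_i)$ and $c_-\in(b,\min_i|\underline u_i|)$ with rational ratio, and $\tau>0$, such that

$$R:=\tfrac12(c_++c_-)\tau<\tfrac12\delta,\qquad H(\alpha)/\tau<h,\qquad \alpha:=\frac{c_-}{c_++c_-}.$$

This is possible with $(c_+,c_-,\tau)$ close to $(a,b,\delta/(a+b))$. Take positive integers $P,Q$ with $P/Q=c_+/c_-$, so large that

$$\ell:=c_+\tau/P=c_-\tau/Q\qquad\text{satisfies}\qquad \mu:=\delta/2-R-3\ell>0.$$

Put $M=\max\{P,Q\}$. Choose $\gamma\in(0,\tau/M)$ so small that, with $\rho:=(M+3)\gamma\max\{a,b\}$,

$$\rho\le\min\{(c_+-a)\tau,\ (c_--b)\tau,\ \ell/2\}, \tag{6}$$

$$\frac{\ell}{\ell/c_++\gamma}>a,\qquad \frac{\ell}{\ell/c_-+\gamma}>b,\qquad \frac{H(\alpha)}{\tau-M\gamma}<h. \tag{7}$$

For a direction $d\in\{\pm1\}$ and a code $w\in[-1,1]$, define the velocity

$$\upsilon(d,w)=d\,c_d\,(1+\theta w),$$

where $c_{\pm1}=c_\pm$. Fix $\theta\in(0,1/4]$ so small that:

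- the interval $J=[-c_-(1+\theta),\,c_+(1+\theta)]$ lies in $\bigcap_i\mathcal U_i$;
- the functions $w\mapsto\ell/|\upsilon(d,w)|-\ell/c_d$ have supremum norm and Lipschitz constant at most $\gamma/2$.

The gates are built from the following $C^\infty$ functions.

- $\phi$ satisfies $\phi(0)=0$ and $\phi'>0$. It equals $u/c_+$ for $u\ge c_+/2$ and $u/c_-$ for $u\le-c_-/2$. Then $\kappa(u)=\phi(u)\phi'(u)/u$ extends to a smooth positive function.
- $V$ is even and vanishes for $|X|\ge1$, with $V(0)=1$ and $V'<0$ on $(0,1)$.
- $\beta\ge0$ is even and supported in $1<|X|<2$, with $\int_1^2\beta=\frac12\ln3$.
- For $s=\pm1$, $A_s$ has compact support and satisfies $A_s(u)=|u|\,(u-\upsilon(d,s))$ whenever $u=\upsilon(d,w)$ with $|w|\le1$.

Set

$$G_s(X,u)=\beta(X)A_s(u)-\frac{1-s}{2}\,\frac{V'(X)}{\kappa(u)}.$$

**Lemma 2.** *Let $d,s\in\{\pm1\}$ and $sw\in[1/3,1]$. The solution of $\dot X=u$, $\dot u=G_s(X,u)$ starting from $(-2d,\upsilon(d,w))$ leaves $[-2,2]$ at the state $(2sd,\ \upsilon(sd,3w-2s))$. Its velocity remains in $J$, and the exit time $\Theta_{d,s}(w)$ is smooth in $w$.*

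*Proof.* On $1\le|X|\le2$, the code obeys $\dot w=\beta(X)|u|(w-s)$. Since $|u|\,dt=|dX|$, each crossing of one of these two intervals multiplies $w-s$ by $\sqrt3$. Two crossings take $w$ monotonically to $3w-2s\in[-1,1]$, so the formula for $A_s$ applies throughout.

On $|X|\le1$, the velocity is constant if $s=1$. If $s=-1$, the quantity $\frac12\phi(u)^2+V(X)$ is conserved, and its value lies in $[9/32,25/32]$. The particle therefore turns at a point where $V'\ne0$ and returns with the same value of $|\phi(u)|$, hence with the same code. During the turn $|\phi(u)|\le1+\theta$, so $u\in J$.

In both cases there are exactly two crossings of $1\le|X|\le2$, which gives the exit state. The exit is transversal, so $\Theta_{d,s}$ is smooth. ∎

Let $\Gamma:\mathbb R\to[-1,1]$ be smooth and compactly supported, with $\Gamma(\upsilon(d,w))=\operatorname{sign}w$ for $1/3\le|w|\le1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,\infty)$. The *generator* is

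$$\dot x=u,\qquad \dot u=F(x,u,\eta),\qquad \dot\eta=\nu\,(\Gamma(u)-\eta), \tag{8}$$

$$F(x,u,\eta)=\frac1\varepsilon\sum_{g\in\ell\mathbb Z}\Big[\chi(\eta)\,G_{1}\Big(\frac{x-g}{\varepsilon},u\Big)+(1-\chi(\eta))\,G_{-1}\Big(\frac{x-g}{\varepsilon},u\Big)\Big].$$

The function $F$ is smooth, bounded, and globally Lipschitz. The time needed to go from the exit of one gate to the exit of the next will be

$$D_{d,s}(w)=\frac{\ell-4\varepsilon}{|\upsilon(d,w)|}+\varepsilon\,\Theta_{d,s}(w).$$

Choose $\nu$ with $\exp(-\nu\ell/(4\max c_\pm))\le1/4$. Then choose $\varepsilon\le\ell/8$ so small that $2\nu\varepsilon\max\Theta_{d,s}\le1/4$ and

$$|D_{d,s}-\ell/c_d|\le\gamma,\qquad \operatorname{Lip}D_{d,s}\le\gamma. \tag{9}$$

This is possible because $\Theta_{d,s}$ does not depend on $\varepsilon$ or $\nu$.

An *itinerary* consists of a gate $g_0\in\ell\mathbb Z$ and directions $d_0,d_1,\ldots\in\{\pm1\}$. Define

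$$g_{n+1}=g_n+d_n\ell,\qquad s_n=d_nd_{n+1},\qquad w_n=2\sum_{j\ge0}3^{-j-1}s_{n+j}.$$

Then $s_nw_n\in[1/3,1]$ and $w_{n+1}=3w_n-2s_n$. An *orbit of the itinerary* is a solution $\zeta=(x,u,\eta)$ of (8) with $x(0)=g_0+2\varepsilon d_0$, $u(0)=\upsilon(d_0,w_0)$, and $|\eta(0)|\le1$. Put $t_0=0$ and $t_{n+1}=t_n+D_{d_n,s_n}(w_n)$. Below, $C$ denotes constants that depend only on the design, unless stated otherwise.

**Proposition 1.** *(i) An orbit of an itinerary satisfies $u\in J$ and $|\eta|\le1$ for all $t\ge0$, and*

$$x(t_n)=g_n+2\varepsilon d_n,\qquad u(t_n)=\upsilon(d_n,w_n).$$

*On $[t_n,t_{n+1}]$, its position lies between $g_n$ and $g_{n+1}+2\varepsilon d_n$.*

*(ii) Suppose two itineraries share $g_0$ and $d_0,\dots,d_{n-1}$, where $n\ge1$. Then $|t_n-t_n'|\le3\gamma$, and their orbits satisfy*

$$|\zeta(t)-\zeta'(t)|\le|\eta(0)-\eta'(0)|+Ce^{-\lambda(t_n-t)},\qquad0\le t\le t_n, \tag{10}$$

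*where $\lambda=\ln3/(\gamma+\max_d\ell/c_d)$.*

*Proof.* (i) The interval $|\eta|\le1$ is invariant. Assume the stated values at $t_n$. The particle first travels the distance $\ell-4\varepsilon$ with $F=0$ and $\Gamma(u)=s_n$. This takes at least $\ell/(4\max c_\pm)$ units of time, so $s_n\eta\ge1/2$ on arrival at the gate $g_{n+1}$.

Since $|\dot\eta|\le2\nu$, we have $s_n\eta\ge1/4$ for a further time $\varepsilon\max\Theta_{d,s}$. During that time, the motion is that of Lemma 2 with $s=s_n$, after rescaling space and time by $\varepsilon$. This gives the stated values at $t_{n+1}$, and the remaining claims follow.

(ii) The symbols $s_0,\dots,s_{n-2}$ agree. For $j\le n-1$, this and (9) give

$$|w_j-w_j'|\le2\cdot3^{j+1-n},\qquad |t_j-t_j'|\le\gamma\,3^{j+1-n}.$$

The durations of step $n-1$ differ by at most $2\gamma$. Hence $|t_n-t_n'|\le3\gamma$.

For $j\le n-2$, both pairs $(x,u)$ solve the same globally Lipschitz planar system during step $j$, namely the one defined by $G_{s_j}$. Their initial states, starting times, and durations differ by at most $C3^{j-n}$. All orbits have uniformly bounded time derivatives. Therefore

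$$|(x,u)(t)-(x',u')(t)|\le C3^{j-n}\qquad\text{on }[t_j,t_{j+1}].$$

The same estimate holds for $j=n-1$, because the difference is then uniformly bounded. On $[t_j,t_{j+1}]$ we have $3^{j-n}\le e^{-\lambda(t_n-t)}$. Finally, the last equation of (8) gives

$$|\eta(t)-\eta'(t)|\le|\eta(0)-\eta'(0)|+\sup_{[0,t]}|\Gamma(u)-\Gamma(u')|,$$

which proves (10). ∎

An *up block* consists of $P$ consecutive directions $+1$, and a *down block* of $Q$ consecutive directions $-1$. For an itinerary made of blocks, let $\tau_k$ and $Y_k$ be the values of $t_n$ and $g_n$ after $k$ blocks. Each block moves $Y_k$ by $c_+\tau$ or $-c_-\tau$, and (9) gives $|\tau_{k+1}-\tau_k-\tau|\le M\gamma$.

Given a corridor, define

$$m(t)=\max_{0\le r\le t}\{\underline\xi(r)+\delta/2-b(t-r)\}.$$

By (2), $\underline\xi+\delta/2\le m\le\overline\xi-\delta/2$. The function $m(t)+bt$ is the running maximum of a function with slope at most $a+b$, so the slopes of $m$ lie in $[-b,a]$.

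The itinerary for this corridor is chosen recursively. Let $Y_0$ be the point of $\ell\mathbb Z$ nearest to $m(0)$, with ties broken downward. Once $k$ blocks are chosen, let $\hat\zeta^k$ be the orbit, with $\eta(0)=0$, of those blocks followed by up blocks forever. Let $\hat\tau_k$ be its value of $\tau_k$. The next block is

$$\text{up if }\ Y_k+c_+\tau-m(\hat\tau_k+\tau)\le R,\qquad\text{and down otherwise.} \tag{11}$$

Let $\zeta^\star=(x^\star,u^\star,\eta^\star)$ be the orbit of the resulting infinite itinerary, with $\eta^\star(0)=0$.

**Proposition 2.** *For every $\Omega\in\mathcal W$, the orbit $\zeta^\star$ satisfies $\underline\xi+\mu\le x^\star\le\overline\xi-\mu$. Its $\omega$-limit set has topological entropy at most $H(\alpha)/(\tau-M\gamma)<h$.*

*Proof.* Put $E_k=Y_k-m(\hat\tau_k)$. We first show that $|E_k|\le R+\rho$. This holds for $k=0$, since $\ell/2\le R$. Let $E^+$ be the left side of the inequality in (11), and put $E^-=E^+-2R$. The slope bounds on $m$ and (6) give

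$$E^+\ge E_k+\rho,\qquad E^-\le E_k-\rho.$$

By Proposition 1(ii), $|\hat\tau_{k+1}-\hat\tau_k-\tau|\le(M+3)\gamma$. Thus $E_{k+1}$ is within $\rho$ of $E^+$ after an up block, and within $\rho$ of $E^-$ after a down block. In the first case $E^+\le R$, so $E_k\le E_{k+1}\le R+\rho$. In the second case $E^->-R$, so $-R-\rho\le E_{k+1}\le E_k$. This completes the induction.

Let $\bar x$ interpolate the points $(t_n,g_n)$ of $\zeta^\star$ linearly. Since $|\tau_k-\hat\tau_k|\le3\gamma$,

$$|\bar x(\tau_k)-m(\tau_k)|\le R+2\rho\le R+\ell.$$

By (7) and (9), $\bar x-m$ is monotone on each block, so $|\bar x-m|\le R+\ell$ at all times. Proposition 1(i) gives $|x^\star-\bar x|\le2\ell$. Hence $|x^\star-m|\le\delta/2-\mu$, which is the first claim.

For the entropy estimate, constants may depend on the corridor. The corridor is bounded, so $Y_k$ takes finitely many values. A string of $K$ consecutive blocks containing $j$ up blocks has displacement $2R(j-\alpha K)$, whence $|j-\alpha K|\le C$. Such a string has weight

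$$\alpha^j(1-\alpha)^{K-j}\ge C^{-1}e^{-KH(\alpha)}.$$

The weights of all strings of length $K$ sum to one. Therefore at most $Ce^{KH(\alpha)}$ strings of length $K$ occur.

Fix $\epsilon,S>0$, parameters $\epsilon'>0$ and $S_0\ge2\tau$, and $K=\lceil(S+S_0)/(\tau-M\gamma)\rceil$. Label each time $t\in[\tau_k,\tau_{k+1})$ by:

- the gate $Y_k$ and the $K$ blocks that start there;
- the numbers $\eta^\star(\tau_k)$ and $t-\tau_k$, rounded to mesh $\epsilon'$.

The orbit restarted at $\tau_k$ is again an orbit of an itinerary, and $t-\tau_k\le2\tau$. If $t$ and $t'$ have the same label, (10) therefore gives

$$\sup_{0\le r\le S}|\zeta^\star(t+r)-\zeta^\star(t'+r)|\le C\epsilon'+Ce^{-\lambda(S_0-2\tau)}.$$

Choose $\epsilon'$ and $S_0$, independently of $S$, to make the right side at most $\epsilon$.

An $(S,\epsilon)$-separated subset of the $\omega$-limit set can be moved onto the orbit by a small perturbation and remains separated. Its points then have distinct labels, so it has at most $C_\epsilon e^{KH(\alpha)}$ elements. Letting $S\to\infty$ proves the bound. ∎

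It remains to bring the network safely onto $\zeta^\star$. Fix a spanning tree rooted at agent 1, and give agent 1 a fictitious parent $0$. Under full preview, set $(x_0,u_0)=(x^\star,u^\star)$.

For a finite preview, let $K(t)$ be the least $k$ with $\hat\tau_k+\tau>t+T(t)$. By (11), agent 1 can compute $\hat\zeta^{K(t)}$ at time $t$. Fix $T'>0$ with $Ce^{-\lambda T'}\le\mu/2$, where $C$ is the constant in (10). If $\hat\tau_{K(t)}\ge t+T'$, let $(x_0,u_0)(t)$ be the first two components of $\hat\zeta^{K(t)}(t)$. Otherwise set $(x_0,u_0)(t)=(m(t),0)$.

This signal is piecewise continuous. By (10) and Proposition 2,

$$\underline\xi+\mu/2\le x_0\le\overline\xi-\mu/2,\qquad u_0\in J. \tag{12}$$

Since $\hat\tau_{K(t)}-t>T(t)-\tau$, we also have

$$|x_0-x^\star|+|u_0-u^\star|\le Ce^{-\lambda T(t)}\qquad\text{whenever }T(t)\ge T'+\tau. \tag{13}$$

Choose compact intervals $J_1=[-b_1,a_1]$ and $J_2\subset\bigcap_i\mathcal U_i$ with $J\subset\operatorname{int}J_1$ and $J_1\subset\operatorname{int}J_2$. Let $\operatorname{sat}:\mathbb R\to J_2$ be smooth, nondecreasing, 1-Lipschitz, and equal to the identity on $J_1$. Put $y_i=x_i+u_i/k_1$ for $i=0,\dots,N$. Agent $i$, with parent $j$, uses

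$$\dot\eta_i=\nu(\Gamma(u_j)-\eta_i),\qquad 
v_i=\frac{p_{2,i}u_i+F(x_j,u_j,\eta_i)+k_1\big[\operatorname{sat}\big(u_j-k_2(y_i-y_j)\big)-u_i\big]}{p_{1,i}\,\sigma_i(u_i)}. \tag{14}$$

The division by $\sigma_i$ is the actuator compensation of [1]. For $i\ge2$, this controller has the form (3) with $q_i=1$.

Let $U=\max_i\max\{\overline u_i,|\underline u_i|\}$, $\bar F=\sup|F|$, and $\mu_1=\min\{\mu_0,\mu/2\}$. Choose the gains $k_1,k_2$ so large that

$$\frac{\bar F}{k_1}<\min\Big\{a_1-a,\ b_1-b,\ \min_i\operatorname{dist}(J_2,\partial\mathcal U_i)\Big\},\qquad \frac{2U}{k_1}+\frac{2NU}{k_2}<\mu_1. \tag{15}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix $h>h^\star$ and $\mu_0\in(0,\delta/2)$. The controllers (14)–(15) have one state each and make every $f_i$ smooth and globally Lipschitz. There are constants $T_0,C,\lambda>0$ such that, for every $\Omega\in\mathcal W$ and every initial state (4), the following hold.*

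1. *The solution is safe for every preview, including $T\equiv0$.*
2. *If $T_\infty\ge T_0$, then $\limsup_{t\to\infty}\big(|x_i-x_j|+|u_i-u_j|\big)\le Ce^{-\lambda T_\infty}$ for all $i,j$.*
3. *If $T_\infty=\infty$, safe consensus is achieved. The design then solves Problem 1 with steady-state entropy less than $h$.*
4. *Under full preview, every $\zeta_i-\zeta^\star$ tends to zero exponentially.*

*Proof.* Substituting (14) into (1) gives

$$\dot y_i=\operatorname{sat}\big(u_j-k_2(y_i-y_j)\big)+F(x_j,u_j,\eta_i)/k_1,\qquad \dot u_i=k_1(\dot y_i-u_i). \tag{16}$$

The closed-loop field is globally Lipschitz in the state, so the solution is complete. By (15), $\dot y_i$ stays in a compact subinterval of $\mathcal U_i$. Thus $u_i$ stays in the convex hull of that subinterval and $u_i(0)$. It follows that $\sigma_i(u_i)$ is bounded away from zero and $v_i$ is bounded. The states $\eta_i$ are bounded as well.

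To prove output safety, give agent $0$ depth zero and put

$$M_r=\mu_1-U/k_1-2rU/k_2.$$

We claim that an agent $i$ of depth $r$ satisfies $\overline\xi-y_i\ge M_r$ for all time. For $r=0$, this follows from (12). For $r\ge1$, it holds at $t=0$ by (4).

Assume the claim for the parent $j$. Whenever $\overline\xi-y_i<M_r$, we have $y_i-y_j>2U/k_2$. The argument of $\operatorname{sat}$ is then below $-U\le-b_1$, so

$$\dot y_i\le-b_1+\bar F/k_1<-b\le\dot{\overline\xi}.$$

Hence $\overline\xi-y_i$ increases whenever it is below $M_r$, which proves the claim. Consequently, $\overline\xi-x_i\ge M_N-U/k_1>0$. The lower boundary is treated in the same way, with $a_1$ and $a$ in place of $b_1$ and $b$. This proves statement 1.

For convergence, set

$$e_i=|x_i-x^\star|+|u_i-u^\star|,\qquad \tilde\eta_i=\eta_i-\eta^\star,\qquad \tilde y_i=y_i-x^\star-u^\star/k_1.$$

Let $\varsigma=\operatorname{dist}(J,\partial J_1)>0$. Since $u^\star\in J$, the quantity $\operatorname{sat}(u^\star-k_2\tilde y_i)-u^\star$ has the sign of $-\tilde y_i$ and magnitude at least $\min\{k_2|\tilde y_i|,\varsigma\}$. Subtracting (8) from the closed loop, and using the Lipschitz bounds on $F$, $\Gamma$, and $\operatorname{sat}$, we obtain almost everywhere

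$$\begin{aligned}
\tfrac{d}{dt}|\tilde\eta_i|&\le-\nu|\tilde\eta_i|+Ce_j,\\
\tfrac{d}{dt}|\tilde y_i|&\le-\min\{k_2|\tilde y_i|,\varsigma\}+C(e_j+|\tilde\eta_i|),\\
u_i-u^\star&=\tfrac{d}{dt}(x_i-x^\star)=k_1\big(\tilde y_i-(x_i-x^\star)\big).
\end{aligned} \tag{17}$$

If $\limsup e_j$ is below a fixed positive constant, the forcing term in the second line has upper limit less than $\varsigma$. In that case, (17) yields

$$\limsup_{t\to\infty}\,(e_i+|\tilde\eta_i|)\le C\limsup_{t\to\infty}e_j.$$

Choose $T_0>T'+\tau$ so large that, starting from (13), this estimate can be iterated through $N$ levels. This proves statement 2.

If $T_\infty=\infty$, the same argument gives $\zeta_i-\zeta^\star\to0$, so $\Lambda_i$ is the $\omega$-limit set of $\zeta^\star$. At $\mathbf r_i=0$ and $u_i\in J$, the bracket in (14) vanishes, and the internal model coincides with (8). Proposition 2 now gives statement 3.

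Under full preview, $e_0\equiv0$. After a finite time, each minimum in (17) equals $k_2|\tilde y_i|$. The system (17) is then a cascade of exponentially stable linear inequalities, which proves statement 4. ∎

*Remark 2.* Although $\zeta^\star$ is an unstable orbit of (8), the network does not integrate (8) in open loop. The informed agent evaluates the orbit from its itinerary, and the errors obey the stable cascade (17). Since $F$ is periodic in $x$, one controller serves corridors of any range.

The last theorem shows that the preview condition cannot be weakened.

**Theorem 3.** *Suppose $T_\infty<T_*<\infty$. Fix any controllers with this preview, any initial state with $|x_j(0)|<\delta/2$ for all $j$, and an uninformed agent $i$. Let $\mathcal W_0$ consist of the corridors with $\Omega(0)=(-\delta/2,\delta/2)$.*

1. *Safe consensus fails for some corridor in $\mathcal W_0$.*
2. *If $f_i$ is globally $L$-Lipschitz and the solution is safe for every corridor in $\mathcal W_0$, then for some such corridor*
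$$\limsup_{t\to\infty}|\mathbf r_i(t)|\ge\tfrac\delta2\,e^{-L(T_*+T_1)}.$$
*Here $T_1$ depends only on $a$, $b$, and $\delta$.*

*Proof.* Take a smooth bump $\psi\ge0$, supported in an interval $(0,T_1)$, with maximum $2\delta$ and slopes in $[-b,a]$. Put $S=T_*+T_1$. Choose times $t_k$ with $T(t_k)\le T_*$ and $t_{k+1}\ge t_k+S$. For bits $o_k\in\{0,1\}$, consider the corridors

$$\Omega(t)=(-\delta/2,\delta/2)+\sum_{k\ge1}o_k\,\psi(t-t_k-T_*),$$

all of which lie in $\mathcal W_0$. By Definition 1, the solution on $[0,t_k]$ depends only on $o_1,\dots,o_{k-1}$. Its restriction to $I_k=[t_k,t_k+S]$ depends only on $o_1,\dots,o_k$.

Assume that all these solutions are safe, since otherwise statement 1 already holds. Fix the first $k-1$ bits and compare the two choices of $o_k$. The two values of $\zeta_i$ agree at $t_k$, while the two positions differ by more than $\delta$ at the peak of the bump.

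Suppose that, during $I_k$, both continuations keep $(\zeta_i,\mathbf r_i)$ in a set on which $f_i$ is $L$-Lipschitz. Gronwall's inequality then gives $\delta\le e^{LS}\sup_{I_k}|\mathbf r_i-\mathbf r_i'|$. Hence one of the two choices satisfies

$$\sup_{I_k}|\mathbf r_i|\ge\tfrac\delta2e^{-LS}. \tag{18}$$

Making this choice for every $k$ proves statement 2.

For statement 1, take compact sets $\mathcal C_1\subset\mathcal C_2\subset\cdots$ in the domain of $f_i$ such that every compact subset of the domain lies in one of them. Start a counter at $n=1$. At stage $k$, if some continuation leaves $\mathcal C_n$ during $I_k$, choose it and increase $n$ by one. Otherwise choose a continuation satisfying (18), with $L$ a Lipschitz constant of $f_i$ on $\mathcal C_n$.

If $n\to\infty$, the resulting trajectory lies in no compact subset of the domain. If $n$ is eventually constant, then $\mathbf r_i\not\to0$. In both cases, Lemma 1 excludes safe consensus. ∎

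**Corollary 2.** *Under Assumptions 1 and 2, Problem 1 is solvable if and only if $T(t)\to\infty$. In that case, the infimum of the steady-state entropy over all solving designs is $h^\star$. Every solving design has $q_i\ge1$ for each uninformed agent, and the infimum is unchanged if all $q_i$ are required to equal one.*

*Proof.* Theorem 2 gives sufficiency and the upper bound. Theorem 3, applied with all $x_j(0)=0$, gives necessity. Theorem 1 and Corollary 1, applied with all agents starting at the center of the corridor, give the lower bounds on entropy and order. ∎

*Remark 3.* For $a=b$, formula (5) reduces to $(2a/\delta)\ln2$, the Kolmogorov–Tikhomirov rate for covering $a$-Lipschitz functions with radius $\delta/2$. For $a\ne b$, it is strictly smaller than $((a+b)/\delta)\ln2$, because a bounded zigzag must spend the fraction $b/(a+b)$ of its time rising. Once Assumption 2 holds, neither stronger actuators nor a denser graph can lower $h^\star$.

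*Remark 4.* Definition 3 measures entropy on the limit sets that the network actually reaches. The generator also has orbits that (11) never selects, and we claim no bound on their entropy. The gains in (14) are fixed but may be large, and exact convergence relies on noise-free measurements.

## IV. Numerical Illustration

The numbers below are evaluations of (5), not simulation results. They use the five-agent example of [1], in which $\min_i\overline u_i=1.5$ and $\min_i|\underline u_i|=1.1$. The corridor in that example has width at least $2.87$, and both of its boundaries move at speeds below $0.1$. We therefore take $\delta=2.87$.

| $(a,b)$ | Corridor class | $h^\star$ (nats per unit time) |
|---|---|---|
| $(0.1,\,0.1)$ | contains the corridor of [1] | $0.048$ |
| $(0.6,\,0.6)$ | symmetric, $a+b=1.2$ | $0.290$ |
| $(1.1,\,0.1)$ | asymmetric, $a+b=1.2$ | $0.120$ |
| $\to(1.5,\,1.1)$ | approaches the actuator limits | $\to0.617$ |

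The two middle rows show that asymmetry can more than halve the required entropy at the same total speed. These values are worst cases over a class. The particular corridor of [1] contains the constant trajectory $x=0$, so it does not by itself force chaos.

To see how the code works, consider the periodic directions $+1,+1,-1,-1,\dots$. The symbols $s_n$ alternate between $+1$ and $-1$, and the codes $w_n$ alternate between $1/2$ and $-1/2$. The particle is slightly fast before each gate that it passes and slightly slow before each gate at which it turns. Changing the symbol $j$ gates further ahead changes its present speed by a relative amount of order $\theta3^{-j}$. This is the signal that the uninformed agents amplify.

## V. Conclusions

For bounded corridors whose inward speeds lie strictly within the actuator limits, one informed agent can lead time-invariant Lipschitz followers to exact safe consensus precisely when its preview tends to infinity. In the worst case, the followers must then be chaotic. One controller state is necessary and sufficient, and the infimum of the steady-state entropy is given by (5). It remains open whether that infimum is attained, and what replaces it when several agents each know a different part of the constraint.

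## References

[1] A. Sinha and S. R. Kumar, "Distributed safe consensus under asymmetric input and time-varying output constraints," arXiv:2606.16116, 2026.

[2] Y. Cao and W. Ren, "Distributed coordinated tracking with reduced interaction via a variable structure approach," *IEEE Trans. Autom. Control*, vol. 57, no. 1, pp. 33–48, 2012.

[3] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," *Automatica*, vol. 141, 2022; arXiv:2012.14580.

[4] Z. Li, Z. Duan, and F. L. Lewis, "Distributed robust consensus control of multi-agent systems with heterogeneous matching uncertainties," *Automatica*, vol. 50, no. 3, pp. 883–889, 2014.

[5] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, no. 5, pp. 457–465, 1976.

[6] P. Wieland, J. Wu, and F. Allgöwer, "On synchronous steady states and internal models of diffusively coupled systems," *IEEE Trans. Autom. Control*, vol. 58, no. 10, pp. 2591–2602, 2013.

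[7] S. Han, B. Hou, and C. J. Ong, "Output consensus on periodic references for constrained multi-agent systems under a switching network," arXiv:2601.03767, 2026.

[8] A. N. Kolmogorov and V. M. Tikhomirov, "$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, no. 2, pp. 3–86, 1959.

[9] F. Colonius and C. Kawan, "Invariance entropy for control systems," *SIAM J. Control Optim.*, vol. 48, no. 3, pp. 1701–1721, 2009.

[10] S. Hayes, C. Grebogi, and E. Ott, "Communicating with chaos," *Phys. Rev. Lett.*, vol. 70, pp. 3031–3034, 1993.

[11] L. M. Pecora and T. L. Carroll, "Synchronization in chaotic systems," *Phys. Rev. Lett.*, vol. 64, pp. 821–824, 1990.

[12] A. S. Dmitriev, G. A. Kassian, A. D. Khilinsky, and M. Hasler, "Chaotic synchronization via minimum information transmission," arXiv:nlin/0205029, 2002.

[13] S. D. Pethel, N. J. Corron, Q. R. Underwood, and K. Myneni, "Information flow in chaos synchronization: Fundamental tradeoffs in precision, delay, and anticipation," *Phys. Rev. Lett.*, vol. 90, 254101, 2003.

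[14] M. Boshernitzan, "Universal formulae and universal differential equations," *Ann. of Math.*, vol. 124, no. 2, pp. 273–291, 1986.

[15] L.-S. Young, "Entropy of continuous flows on compact 2-manifolds," *Topology*, vol. 16, no. 4, pp. 469–471, 1977.
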